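# Step Sizes and Joint Limits of a Double-Net Algorithm for Monotone Equilibrium Problems and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the double net $\{x_{s,t}\}$ of Yao, Liou and Chen for a solvable variational inequality with operator $A$ over an equilibrium set $EP(F,B)$ in a Hilbert space. Their theorem requires inverse strongly monotone operators and small step sizes. Here $A$ and $B$ are continuous and monotone, $A$ is bounded on bounded sets, and the step size $r$ may depend on $s$. We consider bounded nets that solve the defining equation up to an error $o(s)$. For given $B$ and bounded step sizes, such nets exist and converge hierarchically for all choices of the other data if and only if $s/r\to0$ and either $r\to0$ or $B$ has a sequential form of paramonotonicity. For the class of inverse strongly monotone $B$, the sharp range is $s\ll r\ll 1/s$. For regular equilibrium problems, which include finite-dimensional polyhedral ones with paramonotone $B$, we replace the iterated limit by a joint limit. Under the original hypotheses, the relation $s^2=o(t)$ then suffices and is sharp. If both levels are polyhedral, no relation is needed and the error is $O(s+t)$.

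## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. An operator $B:H\to H$ is *monotone* if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y$. It is *$\beta$-inverse strongly monotone*, where $\beta>0$, if this product is at least $\beta\|Bx-By\|^2$. A monotone operator is *paramonotone* if the product vanishes only when $Bx=By$ [13, 14].

Given $F:C\times C\to\mathbf R$, write $S=EP(F,B)$ for the set of $z\in C$ satisfying
$$F(z,y)+\langle Bz,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
Given a second monotone operator $A$, write $\Omega$ for the set of $z\in S$ satisfying
$$\langle Az,y-z\rangle\ge0,\quad\forall y\in S.\tag{1.2}$$
The set $\Omega$ may have many points. A contraction $f$ selects one of them through
$$x^*\in\Omega,\qquad\langle(I-f)x^*,y-x^*\rangle\ge0,\quad\forall y\in\Omega.\tag{1.3}$$

Yao, Liou and Chen [1] approximate $x^*$ by the solutions $x_{s,t}$ of
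$$x=s\,[\,tf(x)+(1-t)(x-\lambda Ax)\,]+(1-s)\,T_r(x-rBx),\qquad s,t\in(0,1),\tag{1.4}$$
where $T_r$ is the resolvent of $F$. They prove that $\lim_{t\to0}\lim_{s\to0}x_{s,t}=x^*$ under the following hypothesis.

**(Y)** $A$ and $B$ are $\alpha$- and $\beta$-inverse strongly monotone, $0<\lambda<2\alpha$, and $0<r<2\beta$ is constant.

Under (Y), the maps $I-\lambda A$ and $T_r(I-rB)$ are nonexpansive, so the result belongs to the hierarchical fixed point theory of [3–5]. The Tikhonov forward-backward method of [10] likewise requires $r\le2\beta$. Zhao and Li [9] gave conditions under which the residual $I-P_C(I-rB)$ of a variational inequality, or a perturbation of it, is monotone. In general this structure is lost.

*Example 1.1.* In $\mathbf R^2$ let $F=0$, $C=\mathbf R(1,1)$ and $B(\xi,\zeta)=(\xi,0)$. The map $T=T_r(I-rB)$ fixes $0$, and $\langle x-Tx,x\rangle=8-r$ at $x=(1,-3)$. For $r>8$, therefore, $T$ is neither pseudocontractive nor demicontractive.

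*Remark 1.2.* Merely monotone problems can be treated by other methods, which place the regularization inside the monotone inclusion. This idea goes back to Browder [2], and recent algorithms are given in [11, 12]. In (1.4) the regularization lies outside the forward-backward map, and we shall see that this can change or destroy the limit.

A second issue is the order of the limits. Moudafi, Maingé and Xu [3, 4] asked whether their two-parameter net converges jointly, and [6] answered this negatively in general. The diagonal results in [7, 8] combine an error bound with a coupling of the parameters. For a linear error bound, the coupling in [7] reads $s=o(t)$ in the present variables.

This paper addresses both issues. Theorem 3.1 extends the theorem of [1] to continuous monotone operators, with $A$ bounded on bounded sets, and to a wide range of step sizes. It concerns bounded solutions of (1.4) up to an error $o(s)$, and it gives exact solutions in finite dimension and whenever $A$ and $B$ are inverse strongly monotone. Theorem 3.2 shows that, for bounded step sizes, its conditions are necessary if convergence is to hold for all $F$ and $f$. Theorem 3.3 gives joint convergence under a regularity condition stronger than a linear error bound. For polyhedral data satisfying (Y), it answers the joint limit question affirmatively, with a linear rate.

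## 2. Preliminaries

We always assume that the bifunction $F$ satisfies the following conditions for all $x,y,z\in C$:

- (F1) $F(x,x)=0$;
- (F2) $F(x,y)+F(y,x)\le0$;
- (F3) $\limsup_{\tau\downarrow0}F(x+\tau(z-x),y)\le F(x,y)$;
- (F4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [15]). *For $r>0$ and $x\in H$ there is exactly one $u=T_rx\in C$ such that $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$.*

As in [16], set
$$M_Fx=\{w: F(x,y)\ge\langle w,y-x\rangle\text{ for all }y\in C\}$$
for $x\in C$, and $M_Fx=\emptyset$ otherwise. By (F2), Lemma 2.1 and Minty's theorem, $M_F$ is maximal monotone and $T_r=(I+rM_F)^{-1}$ is nonexpansive. Moreover, $S=\operatorname{zer}(M_F+B)$ and $\Omega=\operatorname{zer}(N_S+A)$, where $N_S$ is the normal cone operator.

We use three standard facts [17]. The sum of a maximal monotone operator and a continuous monotone map $H\to H$ is maximal monotone. The zero set of a maximal monotone operator is closed and convex. A maximal monotone operator that is strongly monotone has exactly one zero.

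We say that a monotone operator $B$ has **property (P)** if

- (P1) $B$ is paramonotone;
- (P2) $x_n\rightharpoonup x$ and $\langle Bx_n-Bx,x_n-x\rangle\to0$ imply $\|Bx_n-Bx\|\to0$.

For continuous $B$ in finite dimension, (P2) is automatic. Inverse strongly monotone operators clearly have (P). So does the gradient $B$ of any convex $C^1$ function $\varphi$. Indeed, two gradient inequalities give
$$\langle Bx-Bz,h\rangle\le\langle Bx-Bz,x-z\rangle+\varphi(z+h)-\varphi(z)-\langle Bz,h\rangle .$$
Hence $\tau\|Bx-Bz\|\le\langle Bx-Bz,x-z\rangle+o(\tau)$ as $\tau\downarrow0$, uniformly in $x$.

On $\ell^2$, the sum of a skew-adjoint isometry and the diagonal operator $e_n\mapsto e_n/n$ is strictly monotone. It fails (P2) along the unit vectors $e_n$.

**Lemma 2.2.** *Let $B$ be continuous and monotone, and let $z\in H$. There is $a>0$ such that*
$$a\|Bx-Bz\|\le\langle Bx-Bz,x-z\rangle+\|x-z\|+a,\quad\forall x\in H.\tag{2.1}$$

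*Proof.* Choose $a$ so that $\|By-Bz\|\le1$ whenever $\|y-z\|\le a$. If $Bx\ne Bz$, take $y=z+a(Bx-Bz)/\|Bx-Bz\|$ and expand $\langle Bx-By,x-y\rangle\ge0$. ∎

The next lemma will be applied at both levels of the problem. Its case (a) is a stability statement of classical type for Browder–Tikhonov regularization (compare [18]).

**Lemma 2.3.** *Let $M$ be maximal monotone, let $B$ be continuous and monotone, and let $Z=\operatorname{zer}(M+B)\ne\emptyset$. Let $G:H\to H$ be continuous, $\mu$-strongly monotone and bounded on bounded sets, and let $z$ be the zero of $N_Z+G$. Suppose that*
$$0\in M(x_n+h_n)+Bx_n+\delta_n(Gx_n+e_n),\tag{2.2}$$
*where $h_n\to0$, $e_n\to0$ and $0<\delta_n\to0$. Then $x_n\to z$ in norm in each of the following cases:*

- *(a) $\|h_n\|/\delta_n\to0$;*
- *(b) $\|h_n\|/\delta_n$ is bounded and $B$ has (P);*
- *(c) $\|h_n\|^2/\delta_n\to0$ and $B$ is $\beta$-inverse strongly monotone.*

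*Proof.* Put $g_n=Gx_n+e_n$. For $y\in Z$ we have $-By\in My$, so the monotonicity of $M$ gives
$$\langle Bx_n-By+\delta_ng_n,\;x_n+h_n-y\rangle\le0.\tag{2.3}$$
Take $y=z$, and write $b_n=Bx_n-Bz$ and $d_n=x_n-z$. Then
$$\langle g_n,d_n+h_n\rangle\le\theta_n:=\frac{\|h_n\|\|b_n\|-\langle b_n,d_n\rangle}{\delta_n}.\tag{2.4}$$
Once $\|h_n\|\le a$, inequality (2.1) yields $\theta_n\le(\|h_n\|/\delta_n)(1+\|d_n\|/a)$. In case (c) we also have $\theta_n\le\|h_n\|^2/(4\beta\delta_n)$. On the other hand,
$$\langle g_n,d_n+h_n\rangle\ge\mu\|d_n+h_n\|^2-\|G(z-h_n)+e_n\|\,\|d_n+h_n\|.$$
Thus $\{x_n\}$ and $\{g_n\}$ are bounded in all three cases.

By (2.4), $\langle b_n,d_n\rangle\le\|h_n\|\|b_n\|+o(1)$, and then (2.1) shows that $\{b_n\}$ is bounded. Returning to (2.3), we obtain
$$\langle Bx_n-By,x_n-y\rangle\to0,\quad\forall y\in Z.\tag{2.5}$$

It suffices to prove that every weakly convergent subsequence converges in norm to $z$. So assume $x_n\rightharpoonup\bar x$. For $w\in My$, the monotonicity of $M$ and $B$ gives
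$$\langle w+By+\delta_ng_n,\,y-x_n\rangle\ge\langle w+Bx_n+\delta_ng_n,\,h_n\rangle\to0 .$$
Hence $\langle w+By,y-\bar x\rangle\ge0$, and $\bar x\in Z$ by the maximality of $M+B$.

In cases (a) and (c), the bounds above give $\limsup\theta_n\le0$. In case (b), (2.5) and (P2) give $Bx_n\to B\bar x$. Since $\bar x,z\in Z$, the monotonicity of $M$ and $B$ forces $\langle B\bar x-Bz,\bar x-z\rangle=0$, so $B\bar x=Bz$ by (P1). Thus $b_n\to0$, and again $\limsup\theta_n\le0$. Finally,
$$\mu\limsup\|d_n\|^2\le\limsup\langle Gx_n,d_n\rangle-\langle Gz,\bar x-z\rangle\le0 .\qquad∎$$

**Lemma 2.4.** *Let $\Gamma\subset H\times K$ be a monotone set, where $K$ is a closed ball. There is a bifunction $F$ on $H\times H$ satisfying (F1)–(F4) such that the graph of $M_F$ contains $\Gamma$.*

*Proof.* Extend $\Gamma$ to an operator $\widetilde M$ whose graph is maximal among the monotone subsets of $H\times K$. The Debrunner–Flor theorem [19] provides, for every $x\in H$, a point $w\in K$ such that $(x,w)$ is monotonically related to this graph. Hence $\widetilde Mx\ne\emptyset$. By maximality, the values of $\widetilde M$ are closed and convex, and its graph is sequentially closed for the norm$\times$weak topology.

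Define $F(x,y)=\max_{w\in\widetilde Mx}\langle w,y-x\rangle$. Conditions (F1), (F2), (F4) and the inclusion $\widetilde M\subset M_F$ are immediate. Condition (F3) follows by passing to a weak cluster point of the maximizers. ∎

Call a pair $(M,B)$ with $Z=\operatorname{zer}(M+B)\ne\emptyset$ **regular** if there are $\kappa,\eta>0$ with the following property. Whenever $v\in M(x+h)+Bx$ and $\|h\|+\|v\|\le\eta$, some $y\in Z$ satisfies
$$v\in N_Z(y),\qquad\|x-y\|\le\kappa(\|h\|+\|v\|).\tag{2.6}$$

For example, $(N_C,0)$ is regular for every $C$, with $y=x+h$. The pair $(0,Q(\cdot)+q)$ is regular if $Q$ is bounded, self-adjoint and positive semidefinite with closed range containing $q$; here one takes $y=P_Zx$.

An operator on $\mathbf R^d$ is *polyhedral* if its graph is a finite union of convex polyhedra. Examples are piecewise affine maps, normal cones of polyhedra, and subdifferentials of convex piecewise linear-quadratic functions [22]. The next proof builds on Robinson's argument for polyhedral multifunctions [21].

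**Lemma 2.5.** *Let $M$ and $B$ be polyhedral operators on $\mathbf R^d$, with $M$ maximal monotone and $B$ single-valued, continuous and paramonotone. If $Z=\operatorname{zer}(M+B)\ne\emptyset$, then $(M,B)$ is regular.*

*Proof.* The set $\{(x,h,v):v\in M(x+h)+Bx\}$ is a finite union of convex polyhedra $\Gamma_i$. Their projections onto the $(h,v)$-space are closed. For small $\eta$, therefore, any $\Gamma_i$ containing a point $(x,h,v)$ with $\|h\|+\|v\|\le\eta$ also contains a point $(y,0,0)$. By Hoffman's bound [20], we can choose $y$ with $\|x-y\|\le\kappa(\|h\|+\|v\|)$, where $\kappa$ depends only on the finitely many polyhedra. Clearly $y\in Z$.

For $0<\tau\le1$ put $y_\tau=y+\tau(x-y)$, so that $(y_\tau,\tau h,\tau v)\in\Gamma_i$. For $z\in Z$, the monotonicity of $M$ and $B$ gives
$$\tau\langle v,y_\tau+\tau h-z\rangle\ge\langle By_\tau-Bz,y_\tau+\tau h-z\rangle\ge\tau\langle By_\tau-Bz,h\rangle .$$
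Divide by $\tau$ and let $\tau\to0$. Paramonotonicity gives $By=Bz$, so $\langle v,y-z\rangle\ge0$. Thus $v\in N_Z(y)$. ∎

## 3. Main Results

The following assumptions hold throughout this section. The operators $A,B:H\to H$ are continuous and monotone, and $A$ is bounded on bounded sets. The map $f:H\to H$ is a $\rho$-contraction, $\lambda>0$ is arbitrary, and $\Omega\ne\emptyset$. Put $M=M_F$ and
$$G_t=t(I-f)+(1-t)\lambda A,\qquad\varepsilon=\frac{s}{1-s},\qquad\delta=\frac{\varepsilon}{r}.$$
The operator $G_t$ is $t(1-\rho)$-strongly monotone. Let $x_t\in S$ be the zero of $N_S+G_t$.

Denote the right side of (1.4) by $W_{s,t}x$. For any $x$, the vector $g=G_tx-(x-W_{s,t}x)/s$ satisfies $T_r(x-rBx)=x+\varepsilon g$. Equivalently,
$$0\in M(x+\varepsilon g)+Bx+\delta g.\tag{3.1}$$
In particular, $x$ solves (1.4) if and only if (3.1) holds with $g=G_tx$.

Fix a step rule $r=r_s>0$. A net $\{x_{s,t}\}$ is **admissible** if, for each $t\in(0,1)$, it is defined and bounded for small $s$, and
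$$\|x_{s,t}-W_{s,t}x_{s,t}\|=o(s)\quad\text{as }s\to0.$$
As in [1], the net *converges hierarchically* to $x^*$ if, for each $t$, it has a norm limit in $S$ as $s\to0$, and these limits converge in norm to $x^*$ as $t\to0$.

**Theorem 3.1.** *Assume that $s/r_s\to0$ as $s\to0$, and that one of the following holds:*

- *(C1) $r_s\to0$;*
- *(C2) $r_s$ is bounded and $B$ has (P);*
- *(C3) $sr_s\to0$ and $B$ is inverse strongly monotone.*

*Then the following statements hold.*

1. *Admissible nets exist. Each of them converges hierarchically to $x^*$, with inner limits $x_t$.*
2. *If $\dim H<\infty$, there is an admissible net of exact solutions of (1.4).*
3. *Suppose that $A$ is Lipschitz, and that either (C3) holds, or (C1) holds and $B$ is Lipschitz. Then, for each $t$ and all sufficiently small $s$, equation (1.4) has exactly one solution in $H$. These solutions form an admissible net.*

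In infinite dimension, we do not claim exact solvability beyond part 3 and the setting (Y). The proof consists of four conclusions.

*Conclusion 1.* Every admissible net satisfies $x_{s,t}\to x_t$ as $s\to0$.

*Proof.* Fix $t$ and let $s_n\to0$. By (3.1), the points $x_n=x_{s_n,t}$ satisfy (2.2) with $G=G_t$ and $h_n=\varepsilon_ng_n$. Here $g_n=G_tx_n+e_n$ is bounded and $e_n\to0$. We have $\delta_n\to0$, and
$$\|h_n\|/\delta_n=r_{s_n}\|g_n\|,\qquad\|h_n\|^2/\delta_n=\varepsilon_nr_{s_n}\|g_n\|^2.$$
So (C1), (C2) and (C3) give cases (a), (b) and (c) of Lemma 2.3, respectively. ∎

*Conclusion 2.* $x_t\to x^*$ as $t\to0$.

*Proof.* We have $0\in N_S(x_t)+Ax_t+\frac{t}{(1-t)\lambda}(I-f)x_t$. Apply Lemma 2.3(a) to $N_S$, $A$ and $I-f$, with $h_n=e_n=0$. ∎

For $h\in H$, $\delta>0$ and $t\in(0,1)$, let $X(h,\delta,t)$ be the unique zero of $M(\cdot+h)+Q$, where $Q=B+\delta G_t$. We need a continuity estimate for $X$. Let $x=X(h,\delta,t)$, let $x'=X(h',\delta',t')$ with corresponding operator $Q'$, and put $p=x+h-h'$. The monotonicity of $M$ gives
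$$\langle Q'x'-Qx,\;x'-p\rangle\le0.\tag{3.2}$$
Since $Q'$ is $\delta't'(1-\rho)$-strongly monotone, it follows that
$$\|x'-x\|\le\|h'-h\|+\frac{\|Q'p-Qx\|}{\delta't'(1-\rho)}.\tag{3.3}$$
Hence $X$ is continuous. By (3.1), the solutions of (1.4) are exactly the fixed points of the continuous map
$$\Phi_{s,t}(y)=X(\varepsilon G_ty,\;\varepsilon/r,\;t).\tag{3.4}$$

*Conclusion 3.* Admissible nets exist, and part 2 holds.

*Proof.* Fix $t$, and let $U$ be the closed unit ball centered at $x_t$. If $s_n\to0$ and $y_n\in U$, then Lemma 2.3 applies as in Conclusion 1 and gives $\Phi_{s_n,t}(y_n)\to x_t$. Consequently,
$$\sup_{y\in U}\|\Phi_{s,t}(y)-x_t\|\to0\quad\text{as }s\to0.\tag{3.5}$$
Thus $\Phi_{s,t}(U)\subset U$ for small $s$, and Brouwer's theorem proves part 2.

In any dimension, take $x=\Phi_{s,t}(x_t)$. The definition of $X$ means that
$$x+\varepsilon G_tx_t=T_r\big(x-rBx+\varepsilon(G_tx_t-G_tx)\big).$$
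Since $T_r$ is nonexpansive,
$$\|x-W_{s,t}x\|=(1-s)\|x+\varepsilon G_tx-T_r(x-rBx)\|\le2s\|G_tx-G_tx_t\| .$$
The right side is $o(s)$ by (3.5), so these points form an admissible net. ∎

*Conclusion 4.* Part 3 holds.

*Proof.* Fix $t$, put $\mu=t(1-\rho)$, and let $\ell$ be a Lipschitz constant of $G_t$. If $B$ is $L$-Lipschitz, (3.3) shows that $\Phi_{s,t}$ has Lipschitz constant at most
$$\varepsilon\ell(1+\ell/\mu)+rL\ell/\mu .$$
This tends to $0$ under (C1).

Suppose instead that $B$ is $\beta$-inverse strongly monotone. Take $\delta'=\delta$ and $t'=t$ in (3.2), and write $\Delta x=x'-x$ and $\Delta h=h'-h$. Since $\langle Bx'-Bx,\Delta x+\Delta h\rangle\ge-\|\Delta h\|^2/(4\beta)$, we obtain
$$\delta\mu\|\Delta x\|^2\le\delta\ell\|\Delta x\|\|\Delta h\|+\|\Delta h\|^2/(4\beta).$$
Hence $\|\Delta x\|\le\big(\ell/\mu+(4\beta\delta\mu)^{-1/2}\big)\|\Delta h\|$. So $\Phi_{s,t}$ has Lipschitz constant at most
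$$\varepsilon\ell^2/\mu+\ell\sqrt{\varepsilon r/(4\beta\mu)},$$
which tends to $0$ under (C3).

In both cases $\Phi_{s,t}$ is a contraction of $H$ for small $s$. Its fixed point lies in $U$ by (3.5). This completes the proof of Theorem 3.1. ∎

We now prove the converse.

**Theorem 3.2.** *Fix a continuous monotone operator $B$ and a step rule $r_s$, and take $A=0$. Suppose that, for every $C$, every $F$ with $EP(F,B)\ne\emptyset$ and every contraction $f$, admissible nets exist and all of them converge hierarchically to $x^*$. Then $s/r_s\to0$, and either $r_s\to0$ or $B$ has (P).*

*Consequently, for a bounded step rule, part 1 of Theorem 3.1 holds for all $C,F,A,f,\lambda$ if and only if $s/r_s\to0$ and (C1) or (C2) holds.*

*Proof.* Given $z\in H$, make the replacements
$$B\to B(z+\cdot)-Bz,\quad C\to C-z,\quad f\to f(z+\cdot)-z,\quad F(x,y)\to F(z+x,z+y)+\langle Bz,y-x\rangle .$$
They preserve (F1)–(F4), and they translate $S$, $x^*$ and (3.1) by $-z$. We may therefore move any chosen point to the origin and assume that $B0=0$.

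*Step 1: $s/r_s\to0$.* Take $C=H$, $F(x,y)=\langle x,y-x\rangle$ and $f\equiv e\ne0$. Then $M=I$ and $S=\{0\}$. For an admissible net and fixed $t$, we have $x=x_{s,t}\to0$ and $g\to-te$. By (3.1), $-\delta g=x+\varepsilon g+Bx\to0$. Hence $\delta\to0$.

From now on suppose that $r_s\not\to0$. Choose $s_n\downarrow0$ such that $r_n=r_{s_n}$ satisfies $1/r_n\to\theta\in[0,\infty)$.

*Step 2: (P1) holds.* Otherwise, after the normalization, there is $y$ with $b=By\ne0$ and $\langle b,y\rangle=0$. Take $C=[0,y]$, $F=0$ and $f\equiv b$. Then $0,y\in S$ and $x^*=P_Sb=0$.

For an admissible net, (3.1) and the monotonicity of $M$ give $\langle Bx-b+\delta g,\,x+\varepsilon g-y\rangle\le0$. Drop the nonnegative term $\langle Bx-b,x-y\rangle$ and divide by $\varepsilon$ to get
$$\big\langle g,\;Bx-b+(x+\varepsilon g-y)/r\big\rangle\le0 .$$
Here $g=t(x-b)+o(1)$. Passing to the limit along $s_n$, we see that the inner limit $\bar x_t$ satisfies
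$$\langle\bar x_t-b,\;B\bar x_t-b+\theta(\bar x_t-y)\rangle\le0 .$$
Letting $t\to0$, so that $\bar x_t\to0$, gives $\|b\|^2\le0$, a contradiction.

*Step 3: (P2) holds.* Otherwise, after the normalization, there are $y_n\rightharpoonup0$ such that $b_n=By_n$ satisfies $\langle b_n,y_n\rangle\to0$ and $\inf\|b_n\|>0$. By (2.1), $\{b_n\}$ is bounded. Any weak cluster point $\bar b$ satisfies $\langle Bw-\bar b,w\rangle\ge0$ for all $w$. Replacing $w$ by $\tau w$ and letting $\tau\downarrow0$ gives $\bar b=0$. Thus $b_n\rightharpoonup0$.

Put $\tau_n=\varepsilon_n/2$. Passing to a subsequence of $\{y_n\}$ while keeping $\{s_n\}$ fixed, we may assume that
$$\|y_n\|\to p,\qquad\|b_n\|\to q>0,\qquad\langle b_n,y_n\rangle=o(\tau_n).$$
The continuity of $B$ at $0$ gives $p>0$. Choose $c\in(0,1)$ with $\theta cp<q$, and define
$$g_n=c^2y_n-\frac{cp}{q}b_n,\qquad k_n=y_n-g_n,\qquad u_n=y_n+\tau_ng_n,\qquad w_n=-b_n-\frac{\tau_n}{r_n}g_n .$$
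All four sequences tend weakly to $0$. Expanding the products gives
$$\|k_n\|^2\to(1-c^2+c^4)p^2,\qquad\frac{\langle w_n,u_n\rangle}{\tau_n}\to cp\,(q-\theta cp)>0 .$$
Fix $\rho\in(0,1)$ with $\rho^2>1-c^2+c^4$. After discarding finitely many terms, $\|k_n\|<\rho\|y_n\|$ and $\langle w_n,u_n\rangle>0$ for every $n$. For fixed $n$, weak convergence gives
$$\lim_{m\to\infty}\big(\|k_n-k_m\|^2-\rho^2\|y_n-y_m\|^2\big)<0,\qquad\lim_{m\to\infty}\langle w_n-w_m,u_n-u_m\rangle=\langle w_n,u_n\rangle>0 .$$
We can therefore select indices recursively so that, for all selected $n\ne m$,
$$\|k_n-k_m\|<\rho\|y_n-y_m\|,\qquad\langle w_n-w_m,u_n-u_m\rangle>0 .$$

The Kirszbraun–Valentine theorem [23] extends a Lipschitz map from a subset of $H$ to all of $H$ with the same constant. It supplies a $\rho$-contraction $f$ with $f(0)=0$ and $f(y_n)=k_n$. Lemma 2.4 supplies a bifunction $F$ with $0\in M_F0$ and $w_n\in M_Fu_n$. In particular, $0\in EP(F,B)$.

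Since $G_{1/2}y_n=g_n/2$, inclusion (3.1) shows that $y_n$ solves (1.4) exactly for $(s,t)=(s_n,1/2)$. Take any admissible net and replace its values at these parameters by $y_n$. The new net is admissible. It has no inner limit at $t=1/2$, because $y_n\rightharpoonup0$ and $\|y_n\|\to p>0$. This is a contradiction.

The last assertion of the theorem now follows from Theorem 3.1. ∎

Next we let $s$ and $t$ tend to zero together.

**Theorem 3.3.** *Assume that $(M,B)$ is regular. Let $s_n,t_n\in(0,1)$ and $r_n>0$ satisfy $t_n\to0$ and $\sigma_n:=s_n+s_n/r_n\to0$. Assume one of the following:*

- *(J1) $\sigma_n/t_n\to0$;*
- *(J2) $\sigma_n/t_n$ is bounded and $A$ has (P);*
- *(J3) $\sigma_n^2/t_n\to0$ and $A$ is inverse strongly monotone;*
- *(J4) the pair $(N_S,A)$ is regular.*

*Then every bounded sequence $\{x_n\}$ of solutions of (1.4) with parameters $(s_n,t_n,r_n)$ converges in norm to $x^*$. Under (J4),*
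$$\|x_n-x^*\|=O(\sigma_n+t_n).$$
*If $\dim H<\infty$, such a sequence exists for large $n$. In any dimension, if (Y) holds with $r_n\equiv r$, then the unique solutions $x_{s_n,t_n}$ form such a sequence.*

*Proof.* *Step 1: convergence.* We prove the assertions more generally for any bounded sequence
$$x_n=X(h_n,\delta_n,t_n)\quad\text{with}\quad\|h_n\|+\delta_n=O(\sigma_n).\tag{3.6}$$
By (3.4), this covers bounded sequences of solutions of (1.4).

The vector $v_n=-\delta_nG_{t_n}x_n$ lies in $M(x_n+h_n)+Bx_n$ and has norm $O(\sigma_n)$. For large $n$, regularity gives $k_n$ with $\|k_n\|=O(\sigma_n)$ and $-G_{t_n}x_n\in N_S(x_n+k_n)$. Setting $\gamma_n=t_n/((1-t_n)\lambda)$, we obtain
$$0\in N_S(x_n+k_n)+Ax_n+\gamma_n(I-f)x_n.\tag{3.7}$$
This is (2.2) for the upper level. Under (J1), (J2) or (J3), Lemma 2.3 gives $x_n\to x^*$.

Under (J4), apply (2.6) to (3.7). We get $z_n\in\Omega$ with
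$$-(I-f)x_n\in N_\Omega(z_n),\qquad\|x_n-z_n\|=O(\sigma_n+t_n).$$
Together with (1.3), the first relation gives
$$\begin{aligned}(1-\rho)\|z_n-x^*\|^2&\le\langle(I-f)z_n-(I-f)x^*,z_n-x^*\rangle\\&\le\langle(I-f)z_n-(I-f)x_n,z_n-x^*\rangle\le2\|z_n-x_n\|\,\|z_n-x^*\|.\end{aligned}$$
The rate follows.

*Step 2: existence in finite dimension.* Let $V$ be the closed unit ball centered at $x^*$, and let $m$ bound $\|G_ty\|$ for $y\in V$ and $t\in(0,1)$. The set
$$E_n=\{X(h,\delta,t_n):\|h\|\le m\varepsilon_n,\ 0<\delta\le\varepsilon_n/r_n\}$$
is connected, because $X$ is continuous. By Lemma 2.3(a) with $h=0$, its closure contains $x_{t_n}$, and $x_{t_n}\to x^*$.

If $E_n\not\subset V$ for infinitely many $n$, then infinitely many $E_n$ contain a point at distance exactly $1$ from $x^*$. These points satisfy (3.6), which contradicts Step 1. Hence $\Phi_{s_n,t_n}(V)\subset E_n\subset V$ for large $n$, and Brouwer's theorem gives a solution in $V$.

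*Step 3: boundedness under (Y).* As shown in [1], $W_{s,t}$ is then a contraction with constant $1-(1-\rho)st$. Hence $s\mapsto x_{s,t_n}$ is continuous on $(0,s_n]$. By Theorem 3.1, this curve tends to $x_{t_n}$ as $s\to0$. If it left $V$ for infinitely many $n$, it would provide points satisfying (3.6) at distance $1$ from $x^*$. This again contradicts Step 1. ∎

The following examples test the hypotheses of Theorems 3.1 and 3.3.

*Example 3.4.* Let $H=\mathbf R^2$, $F=0$ and $\lambda=1$. Write $x=(\xi,\zeta)$ for an exact solution, and put $g=G_tx$ and $u=x+\varepsilon g\in C$. Let $D$ be the projection onto the closed unit disc minus the constant $(0,1)$. Then $D$ is $1$-inverse strongly monotone, $(Dx)_2\le0$ everywhere, and
$$(Dx)_2=-\frac{\xi^2}{\|x\|(\|x\|+\zeta)}\le-\frac{\xi^2}{10}\quad\text{for }|\xi|\le1,\ 1\le\zeta\le2.$$
In (a)–(c) we take $f\equiv(0,1)$. In each of these cases $S=\Omega=\{0\}\times[1,2]$ and $x^*=(0,1)$. Moreover, (3.1) gives $(Bx)_2+\delta g_2\ge0$ whenever $u_2<2$.

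(a) *The condition $sr_s\to0$ in (C3) is sharp.* Take $C=\{0\}\times[1,2]$, $B=D$ and $A\equiv(1,0)$. Exact solutions exist by Brouwer's theorem, applied to $(I+\varepsilon G_t)^{-1}P_C(I-rB)$. They satisfy
$$\xi=-\frac{\varepsilon(1-t)}{1+\varepsilon t},\qquad u_2-1=(1+\varepsilon t)(\zeta-1).$$
If $u_2<2$ and $s$ is small, then $\delta t\ge\xi^2/10$. Suppose that $s_nr_{s_n}\ge c>0$ along some $s_n\to0$. For every small $t$, the last inequality fails for large $n$. Hence $u_2=2$ and $x_{s_n,t}\to(0,2)$, so hierarchical convergence fails.

(b) *The relation in (J3) is sharp.* Take the same $C$, with $B=0$, $A=(1,0)+D$ and $r=1$. Then (Y) holds and $(M,B)$ is regular. Suppose that $x_{s,t}\to x^*$ along a sequence $(s,t)\to(0,0)$. Then $\xi\sim-s$, and eventually $g_2\ge0$. This forces $\zeta\ge1$ and $t(\zeta-1)\ge(1-t)\xi^2/10$. Hence $s^2/t\to0$.

(c) *Regularity of $(M,B)$ cannot be dropped.* Take $C=\mathbf R\times[1,2]$, $B=D$, $A\equiv(1,0)$ and $r=1$. Then (Y) and (J4) hold. Suppose that $x_{s,t}\to x^*$ along a sequence $(s,t)\to(0,0)$. The first coordinate of (3.1) gives $\xi\sim-s$. The second gives $\varepsilon t(\zeta-1)\ge\xi^2/10$. Hence $s/t\to0$.

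(d) *The relation in (J1) is sharp.* Take $C=\mathbf R\times\{0\}$, $B=0$, $A(\xi,\zeta)=(-\zeta,\xi)$, $f\equiv(1,0)$ and $r=1$. Then $x^*=(1,0)$, and solving (1.4) gives
$$\xi=\frac{t}{t+\varepsilon(1-t)^2/(1+\varepsilon t)}.$$
As $(s,t)\to(0,0)$, this tends to $1$ only if $s/t\to0$.

Constant step sizes in Theorem 3.1 give the theorem of [1] without its restrictions on $\lambda$ and $r$.

**Corollary 3.5.** *Let $A$ and $B$ be inverse strongly monotone, and let $\lambda,r>0$ be arbitrary constants. For each $t$ and all sufficiently small $s$, equation (1.4) has a unique solution. These solutions converge hierarchically to $x^*$.*

In finite dimension, (P) is the same as paramonotonicity, so Theorem 3.2 takes the following form.

**Corollary 3.6.** *Let $\dim H<\infty$ and let $r>0$ be constant. Part 1 of Theorem 3.1 holds for all $C,F,A,f,\lambda$ if and only if $B$ is paramonotone.*

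Finally, we strengthen the conclusion of [1] for its own net.

**Corollary 3.7.** *Assume (Y), and let $(M_F,B)$ be regular. Then $x_{s,t}\to x^*$ in norm as $t\to0$ and $s^2/t\to0$. If $H=\mathbf R^d$ and $M_F$, $B$ and $A$ are polyhedral, then regularity is automatic, and there are $K,\eta>0$ such that*
$$\|x_{s,t}-x^*\|\le K(s+t)\quad\text{for all }s,t\in(0,\eta).$$

*Proof.* The first assertion is Theorem 3.3 under (J3). In the polyhedral case, $S$ is a convex finite union of polyhedra and hence a polyhedron. Inverse strongly monotone operators are paramonotone, so Lemma 2.5 shows that both $(M_F,B)$ and $(N_S,A)$ are regular. Theorem 3.3 under (J4) gives the bound $O(s_n+t_n)$ along every sequence $(s_n,t_n)\to(0,0)$. This is equivalent to the stated uniform bound. ∎
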